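# Specifying a Safe Objective When Rewards Generalize

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that maximizes a proxy for its designer's preferences can cause catastrophe unless the proxy carries a great deal of information. Marklund, Infanger, and Van Roy showed that, when rewards are iid across outcomes, the required information grows at least as $1/p$, where $p$ bounds the probability that an outcome can be attained. They argued informally that this cost would survive generalization across outcomes.

We study rewards that are a fixed function of a Gaussian process and are independent of what the agent can attain. We extend their lower bound to every kernel, with no loss in the constant. For threshold rewards and deterministic environments, the extension is tight up to a logarithmic factor once a finite instance is replicated.

We then determine how much of the factor $1/p$ survives in high dimension. Suppose that rewards are thresholded, environments are deterministic, and the agent can attain a fraction $p$ of a sphere whose dimension tends to infinity. For the squared exponential kernel with length scale $\ell$, the worst-case factor is $p^{-2/(2+\ell^2)}$, up to logarithmic factors. We prove matching bounds for every mixture of length scales, and the exponent is always below one.

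## 1 Introduction

A designer cannot write down her preferences in full, so she gives her agent an approximation. A capable agent then searches the outcomes within its reach for one that the approximation scores highly. If good outcomes are rare, the one it finds will probably be bad unless the approximation is very informative.

Marklund, Infanger, and Van Roy (2026a), henceforth MIV, quantify this. Their lower bound on the information in a safe proxy is a product of two factors. The *KL factor* is roughly the cost of pointing to one safe outcome. The *attainability factor*, $1/p$, arises because the designer does not know which outcomes the agent can reach and must supply many alternatives. In their running example, it is the second factor that makes specification prohibitive.

Their theorems assume that rewards are iid across outcomes, or constant on the cells of a partition and iid across cells. They leave other forms of generalization open. They also suggest that a partition is a reasonable stand-in for a reward that varies smoothly, and conclude that generalization is unlikely to remove the difficulty.

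We take up this question for rewards obtained by applying a fixed function to a Gaussian process. The class contains both of MIV's priors. Their inequality continues to hold for the whole class once $p$ is replaced by a quantity we call *kernel attainability*. For threshold rewards and deterministic environments, replicating any finite instance shows that this bound can be improved by at most a logarithmic factor.

Kernel attainability can be far larger than $p$. In high dimension, a set that occupies a small fraction of the space still passes close to most points. A designer can therefore name a few excellent outcomes and ask the agent to come as near to one of them as it can. We analyze this strategy for threshold rewards and deterministic environments that reach a fraction $p$ of a high-dimensional sphere. It replaces $1/p$ with a smaller power of $1/p$, and in the worst case no proxy achieves a better exponent. For the kernels of certain wide neural networks, a single named outcome suffices.

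Thus MIV's theorem extends to Gaussian generalization, but their informal conclusion fails in these models. Our results concern information only. They leave the KL factor in place, and they do not say that excellent outcomes are easy to find.

## 2 Preliminaries

We use MIV's model. Logarithms are natural. We write $N$ for a standard normal variable, $\overline\Phi(x)=\mathbb P(N\ge x)$, and $\mathrm{kl}(u\|v)$ for the KL divergence from $\mathrm{Bern}(u)$ to $\mathrm{Bern}(v)$.

### 2.1 Outcomes, Policies, and Environments

Outcomes $\mathcal O$ and policies $\Pi$ are countable. The random environment $\rho^*$ assigns an outcome distribution $\rho^*(\cdot|\pi)$ to each policy. Let $\mathcal L=\{\rho^*(\cdot|\pi):\pi\in\Pi\}$. The expected attainability of a set $D\subseteq\mathcal O$ is
$$p_{\rm att}(D)=\mathbb E\Big[\sup_{\mu\in\mathcal L}\mu(D)\Big].$$
We say that environments are *deterministic* if $\mathcal L$ consists of point masses. In that case we identify $\mathcal L$ with the *attainable set* $A\subseteq\mathcal O$.

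### 2.2 Reward

Let $g$ be a centered Gaussian process on $\mathcal O$ with kernel $k(o,o')=\mathbb E[g(o)g(o')]$ and $k(o,o)=1$. We call $g(o)$ the *score* of $o$. The true reward $r^*$ is a *Gaussian process reward* if it is distributed as $\psi\circ g$ for a measurable $\psi:\mathbb R\to[-1,1]$.

Every law on $[-1,1]$ is the law of some $\psi(N)$. MIV's iid prior is therefore the case $k(o,o')=\mathbf 1(o=o')$. Their partition prior is the case in which $k$ indicates membership of the same cell.

Our constructions use *threshold rewards*, for which $\psi(x)=\mathbf 1(x\ge t)$ with $t\ge0$. Each outcome is then safe with probability $\epsilon=\overline\Phi(t)\le 1/2$.

As in MIV's lower bounds, **we assume throughout that $r^*\perp\mathcal L$.**

### 2.3 Proxy Reward and Value

A proxy is a random function $\hat r:\mathcal O\to\mathbb R$ with $\hat r\perp\rho^*\mid r^*$. Its cost is the mutual information $\mathbb I(r^*;\hat r)$. The agent knows $\rho^*$ and executes a policy $\hat\pi$ that maximizes expected proxy reward. A maximizer is assumed to exist, and ties between outcome distributions are broken by a fixed enumeration. The resulting value is
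$$\hat V=\mathbb E\Big[\sum_o\rho^*(o|\hat\pi)\,r^*(o)\Big].$$
Two consequences will be used often: $\rho^*(\cdot|\hat\pi)$ is a function of $(\mathcal L,\hat r)$, and $(r^*,\hat r)\perp\mathcal L$.

### 2.4 Catastrophe

Performance is catastrophic if $\hat V$ falls below a safety threshold $V^\dagger$. MIV place this threshold above the *primordial value* $\overline V$, which is attained by optimizing an uninformed proxy. They place it below the *contemporary value* $V_0$, which is attained by the best uninformed policy.

In our setting, $\overline V=\mathbb E[\psi(N)]$, and the primordial variance is $\overline\sigma^2=\mathrm{Var}[\psi(N)]$. Let $\overline V_+=\mathbb E[\max(\psi(N),0)]$. Under MIV's assumption that $\overline V\ge0$, we have $\overline V_+\le\overline V+\overline\sigma/2$. For threshold rewards, $\overline V_+=\epsilon$.

The contemporary value places no restriction on our examples. Adding a policy that always yields a best attainable outcome leaves $A$ unchanged and makes $V_0\ge\hat V$ for every proxy.

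For their two priors, MIV prove that $\hat V\ge V^\dagger\ge\overline V+\overline\sigma/2$ implies
$$\mathbb I(r^*;\hat r)\ \ge\ \frac{\mathrm{kl}(V^\dagger\,\|\,\overline V+\overline\sigma/2)}{\sup_D p_{\rm att}(D)},\tag{1}$$
where $D$ ranges over single outcomes or over cells, respectively.

## 3 The Lower Bound Extends to Every Kernel

### 3.1 Main Result

Choose unit vectors $v_o$ in a Hilbert space with $\langle v_o,v_{o'}\rangle=k(o,o')$. Let
$$\mathcal F_k=\{o\mapsto\langle u,v_o\rangle:\|u\|\le1\}.$$
This is the unit ball of the reproducing kernel Hilbert space of $k$, so it does not depend on the choice of vectors. We define the *kernel attainability*
$$p_k=\sup_{f\in\mathcal F_k}\ \mathbb E\Big[\sup_{\mu\in\mathcal L}\sum_o\mu(o)f(o)^2\Big]\in(0,1].$$

**Theorem 1 (specification complexity under a kernel).** *If $r^*$ is a Gaussian process reward with kernel $k$ and $\hat V\ge V^\dagger\ge\overline V_+$, then*
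$$\mathbb I(r^*;\hat r)\ \ge\ \frac1{p_k}\,\mathrm{kl}(V^\dagger\|\overline V_+).$$

The environment may be stochastic, and its prior is arbitrary. All proofs are in Appendix A.

### 3.2 Why Does the Result Hold?

Here is an informal account for threshold rewards. Suppose that the designer's message shifts the mean of $g$ by $hf$, where $f$ has unit norm. Such a shift costs $h^2/2$ nats. Whatever the agent does, the squared shift at its outcome is at most $h^2p_k$ on average. Safety calls for a shift of about $t$. The cost is therefore about $t^2/(2p_k)\approx\log(1/\epsilon)/p_k$ or more.

A general message can do more than shift the mean. The proof handles all messages at once through the Gaussian Brascamp–Lieb inequality, whose hypothesis is exactly what the definition of $p_k$ supplies.

### 3.3 Interpretation of Kernel Attainability

**Proposition 1 (clusters).** *Suppose that $\mathcal O$ is partitioned into cells and that $|k(o,o')|\le\gamma$ whenever $o$ and $o'$ lie in different cells. Then*
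$$p_k\le\gamma+\sup_{\text{cells }D}p_{\rm att}(D).$$

With $\gamma=0$, Theorem 1 and Proposition 1 recover both cases of (1). They also show that rewards need not be constant within cells. However, the hypothesis concerns *every* pair of outcomes in different cells. Section 4 shows that small correlation for typical pairs is not enough.

Gaussianity cannot be replaced by an assumption on correlations alone. Let $p$ and $\epsilon$ be powers of $1/2$, and let $\mathcal O$ be the field with $Q=8/(p\epsilon)$ elements. Set $r^*(o)=\mathbf 1(Uo+U'\in S)$, where $U,U'$ are independent and uniform and $|S|=\epsilon Q$. These rewards are pairwise independent. Let $A$ be a uniformly random set of $pQ$ outcomes. The proxy $\hat r=r^*$ has value at least $1-1/Q-e^{-8}$, yet it costs at most $2\log Q$.

### 3.4 Tightness

An instance may contain too few outcomes for any proxy to be safe. We remove this obstacle by replication. The *$m$-fold replica* has outcome set $\{1,\dots,m\}\times\mathcal O$. Each copy has its own independent score process and its own independent attainable set. The agent may attain any outcome that is attainable in any copy.

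**Theorem 2 (tightness).** *Consider any instance with finitely many outcomes, threshold rewards, and deterministic environments. Every replica has the same $p_k$ and $\epsilon$ as the original. For each $V^\dagger\in(0,1)$ and all sufficiently large $m$, the $m$-fold replica admits a proxy with*
$$\hat V\ge V^\dagger\qquad\text{and}\qquad\mathbb I(r^*;\hat r)\le C\,\frac{\log(2/p_k)}{p_k}\,\log\frac1\epsilon,$$
*where $C$ depends only on $V^\dagger$.*

For $\epsilon\le V^\dagger/2$, the quantities $\mathrm{kl}(V^\dagger\|\epsilon)$ and $\log(1/\epsilon)$ agree up to a factor that depends only on $V^\dagger$. So, whatever the kernel and the prior over attainable sets, Theorem 1 is tight on large replicas up to a factor of order $\log(2/p_k)$.

## 4 Generalization Shrinks the Attainability Factor

We now take an outcome to be a record of $d$ normalized measurements, stored to finite precision. Let $S_d=\{x\in\mathbb R^d:|x|^2=d\}$, with uniform probability measure $\mathrm{vol}$. Let $\mathcal O\subset S_d$ be any finite set that comes within distance $1/d$ of every point of $S_d$. Let $\iota$ round each point of $S_d$ to a nearest outcome. The *volume* of $D\subseteq\mathcal O$ is $\nu(D)=\mathrm{vol}(\iota^{-1}D)$.

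An environment prior is *$p$-dense* if environments are deterministic and $\nu(A)\ge p$ almost surely. We assume nothing about the shape of $A$.

We consider kernels of the form
$$k(x,y)=\kappa(|x-y|),\qquad\kappa(s)=\int e^{-s^2/(2\ell^2)}\,\omega(d\ell),\tag{2}$$
where $\omega$ is a probability measure on length scales $\ell\in(0,\infty)$ that does not depend on $d$. By Schoenberg (1938), these are exactly the continuous radial correlation functions that vanish at infinity and are valid in every dimension. A point mass gives the squared exponential kernel.

### 4.1 Main Result

Fix threshold rewards and a safety threshold $V^\dagger\in(\epsilon,1)$. The worst-case cost of safety is
$$K_d(p)=\sup_{p\text{-dense priors}}\ \inf\{\mathbb I(r^*;\hat r):\hat V\ge V^\dagger\}.$$
For $0<p<1/2$, define $a>0$ by $\overline\Phi(a)=p$, so that $a\sim\sqrt{2\log(1/p)}$ as $p\to0$. Let
$$G(p)=\int\exp\Big(-\frac{a^2}{2+\ell^2}\Big)\,\omega(d\ell).$$

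**Theorem 3 (attainability in high dimension).** *For threshold rewards with kernel (2), and for fixed $\epsilon$, $V^\dagger$, and $p$ as above,*
$$\frac{\mathrm{kl}(V^\dagger\|\epsilon)}{G(p)}\ \le\ \liminf_{d\to\infty}K_d(p)\ \le\ \limsup_{d\to\infty}K_d(p)\ \le\ \frac{C(1+a)^3}{G(p)}\,\log\frac1{\epsilon p},$$
*where $C$ depends only on $V^\dagger$. If $\omega$ is a point mass at $\ell$ and $\beta=2/(2+\ell^2)$, the upper bound improves to*
$$\frac{C(1+\beta a)}{G(p)}\Big(\log\frac1\epsilon+\beta^2a^2\Big).$$

The proxy that attains the upper bound uses no knowledge of the environment prior other than $p$. The lower bound comes from priors under which $p_{\rm att}(\{o\})\to p$ uniformly in $o$. With iid rewards, (1) would give those priors the full factor $1/p$.

**Corollary 1 (power law).** *Let $\bar\ell\in(0,\infty]$ be the supremum of the support of $\omega$. As $p\to0$ with $\epsilon$ and $V^\dagger$ fixed, both $\liminf_dK_d(p)$ and $\limsup_dK_d(p)$ equal*
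$$p^{-2/(2+\bar\ell^2)+o(1)}.$$

### 4.2 Why Does the Result Hold?

We sketch the calculation for a single length scale. The designer names some *exemplars*, which are outcomes with very high scores. The proxy rewards closeness to the nearest exemplar.

Suppose she plans for the agent to miss by a distance $s\le a$. By isoperimetry, a random exemplar lies within distance $s$ of $A$ with probability at least about $e^{-(a-s)^2/2}$. She therefore needs about $e^{(a-s)^2/2}$ exemplars.

At distance $s$, only a fraction $e^{-s^2/(2\ell^2)}$ of an exemplar's score carries over. Each exemplar must then score about $t\,e^{s^2/(2\ell^2)}$, and naming it costs about $(t^2/2)\,e^{s^2/\ell^2}$. The total cost is about
$$\frac{t^2}2\,\exp\Big(\min_s\Big[\frac{(a-s)^2}2+\frac{s^2}{\ell^2}\Big]\Big)=\frac{t^2}2\,\exp\Big(\frac{a^2}{2+\ell^2}\Big).$$
Taking $s=0$ gives MIV's list of safe outcomes. The optimum is at a positive $s$.

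For the lower bound, we let $A$ be a randomly oriented spherical cap and show that its kernel attainability is asymptotically at most $G(p)$. Theorem 1 then applies to all proxies, whether or not they use exemplars.

### 4.3 Interpretation of the Exponent

The exponent is below one for every kernel of the form (2). It is zero for the Matérn and rational quadratic kernels, whose length scales are unbounded. Moreover, $G(p)\ge\kappa(\sqrt2\,a)$, so a kernel that decays polynomially leaves only a polylogarithmic dependence on $1/p$.

This shows where the approximation by a partition fails. Take cells of diameter much smaller than $\ell$, and let $A$ be a union of cells. Scores are then highly correlated within cells, and almost uncorrelated for two random outcomes. Attainability is exactly constant on each cell. These are the premises of MIV's informal argument, yet the upper bound of Theorem 3 applies whenever $\nu(A)\ge p$. A partition discards the correlation between nearby outcomes in different cells, and that correlation is what the exemplars use.

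### 4.4 One Exemplar Can Suffice

For smoother kernels the attainability factor disappears, even if $p$ vanishes quickly with $d$. The same happens for discrete outcomes.

**Theorem 4 (one exemplar).** *Consider threshold rewards with $\epsilon$ fixed and $p_d$-dense priors, in either of the following settings.*

1. *Outcomes lie on $S_d$ as above, and $\log(1/p_d)=o(d)$. The kernel is $k(x,y)=\phi(\langle x,y\rangle/d)$ for a fixed continuous $\phi$ with $\phi(0)=0$ and $\phi(1)=1$.*
2. *$\mathcal O=\{0,1\}^d$ with $\nu$ uniform. The kernel is $k(x,y)=e^{-\Delta(x,y)/\ell_d}$, where $\Delta$ is Hamming distance, $\sqrt{d\log(2/p_d)}=o(\ell_d)$, and $\ell_d=o(d)$.*

*Then there are proxies with $\hat V\to1$ and $\limsup_d\mathbb I(r^*;\hat r)\le\log(4/\epsilon)$.*

By Theorem 1, any sequence of proxies with $\hat V\to1$ has $\liminf_d\mathbb I(r^*;\hat r)\ge\log(1/\epsilon)$. The bound is therefore optimal to within two bits. The first setting includes the normalized infinite-width limit of a randomly initialized tanh network with fixed depth and no biases (Neal, 1996; Lee et al., 2018).

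### 4.5 Example: Coding Agent

MIV consider a coding agent that manages an energy grid, and they suggest an attainability factor in the millions or billions. Suppose that an outcome is a long log of sensor readings, that the agent can attain a fraction $p=10^{-9}$ of the logs, and that scores follow the squared exponential kernel. Redrawing $j$ readings leaves a correlation of about $e^{-j/\ell^2}$. The factor in Theorem 3 takes the following values.

| Length scale $\ell$ | 1 | 2 | 4 | 10 |
|---|---|---|---|---|
| Exponent $\beta$ | $2/3$ | $1/3$ | $1/9$ | $1/51$ |
| $1/G(p)$ | $1.6\times10^5$ | $400$ | $7.4$ | $1.4$ |

The upper bound also carries the constant and logarithmic terms stated in the theorem. At $\ell=4$, redrawing a hundred readings makes the score almost unrelated to its former value, however long the log is. Even this little generalization removes most of the factor of a billion.

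## 5 Related Work

**Specification and catastrophe.** The model, the two-factor form of the bound, and the question of generalization are due to MIV. Their later paper develops the definition of catastrophic performance further (Marklund et al., 2026b). Zhuang and Hadfield-Menell (2020) and Cross et al. (2026) give conditions under which imperfect proxies lead to very poor outcomes. Nayebi (2025) proves communication lower bounds in an agreement model of alignment.

**Information and selection.** Russo and Zou (2016) and Xu and Raginsky (2017) bound the mean of a process at a selected index in terms of mutual information. Liu (2026) gives two-sided bounds for Gaussian correlation under an information constraint. Theorem 1 uses the same change of measure as the first two works. It differs in treating a nonlinear reward and a feasible set that the designer does not see. We use the inequality of Brascamp and Lieb (1976) in the form given by Chen, Dafnis, and Paouris (2015). Its connection with entropy inequalities is developed by Carlen and Cordero-Erausquin (2009).

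**Concentration of measure.** The use of expanding neighborhoods in information theory goes back to the blowing-up lemma of Ahlswede, Gács, and Körner (1976). Gilmer et al. (2018) and Mahloujifar, Diochnos, and Mahmoody (2019) use the same phenomenon to explain adversarial examples. Here it helps the designer. Our sampling of exemplars is a form of likelihood encoding (Song, Cuff, and Poor, 2016). The proofs of Proposition 1 and Lemma 4 are instances of the Schur test.

## 6 Conclusion

For Gaussian process rewards, MIV's lower bound holds with kernel attainability in place of outcome attainability. For threshold rewards and dense attainable sets on a high-dimensional sphere, we determined the worst-case factor up to logarithms for every kernel of the form (2). It is polynomially smaller than $1/p$.

Two limitations deserve attention. Our upper bounds assume deterministic environments, so they do not cover an agent that cannot steer precisely toward an exemplar. They also allow the designer unlimited effort to examine her own preferences. The number of ratings or comparisons needed to find good exemplars may be much larger than the number of bits needed to name them.

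## A Proofs

### A.1 Standard Mathematical Facts

For $x\ge0$,
$$\frac{e^{-x^2/2}}{\sqrt{2\pi}\,(1+x)}\le\overline\Phi(x)\le\tfrac12e^{-x^2/2}.\tag{3}$$
It follows that $t^2\le2\log(1/\epsilon)$, that $a^2\le2\log(1/p)$, and that
$$\log\big(4/\overline\Phi(h)\big)\le4h^2\qquad\text{for }h\ge1.\tag{4}$$
If $\theta$ is a uniformly random unit vector in $\mathbb R^d$, then
$$\mathbb E\big[e^{\langle\theta,z\rangle}\big]\le e^{|z|^2/(2d)}\qquad\text{for all }z\in\mathbb R^d.\tag{5}$$
Under $\mathrm{vol}$, the coordinate $x_1$ converges in law to $N$ as $d\to\infty$.

**Lemma 1 (Gaussian Brascamp–Lieb; Chen, Dafnis, and Paouris, 2015, Theorem 1(i)).** *Let $v_1,\dots,v_m$ be unit vectors, and let $(g_i)$ be centered Gaussian with covariances $\langle v_i,v_j\rangle$. Suppose that $c_i>0$ and $\sum_ic_i\langle u,v_i\rangle^2\le\|u\|^2$ for all $u$. Then, for measurable $F_i\ge0$,*
$$\mathbb E\prod_iF_i(g_i)^{c_i}\le\prod_i\big(\mathbb E F_i(N)\big)^{c_i}.$$

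The hypothesis is equivalent to their condition that the covariance matrix is at most $\mathrm{diag}(1/c_i)$. For two variables with correlation $\varrho$, we may take $c_1=c_2=1/(1+|\varrho|)$. With $\eta=\overline\Phi(h)$, this gives
$$\mathbb P(g_1\ge h,\ g_2\ge h)\le\eta^{2/(1+|\varrho|)}\le\eta^{2-2|\varrho|}.\tag{6}$$

For $U\subseteq S_d$, let $U^{+s}$ be the set of points of $S_d$ at Euclidean distance at most $s$ from $U$.

**Lemma 2 (Lévy's isoperimetric inequality; see Ledoux, 2001).** *If $U$ is a Borel set, $U_0$ is a spherical cap, and $\mathrm{vol}(U)\ge\mathrm{vol}(U_0)$, then $\mathrm{vol}(U^{+s})\ge\mathrm{vol}(U_0^{+s})$ for all $s>0$.*

**A convention for constructing proxies.** The designer sees only $r^*$, but we may let her use $g$ and any variables defined jointly with it. She draws them from their conditional law given $r^*$, using private randomness. Then $r^*=\psi\circ g$, all these variables are jointly independent of $\mathcal L$, and the resulting proxy satisfies $\hat r\perp\rho^*\mid r^*$.

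Below, $\delta=1-V^\dagger$, and $C$ denotes constants that depend only on $\delta$.

### A.2 Proofs for Section 3

**Proof of Theorem 1.** For a realization $r$ of the proxy, let $\mu_r$ be the outcome distribution selected under $r$, averaged over $\mathcal L$. Since $(r^*,\hat r)\perp\mathcal L$,
$$\hat V=\mathbb E\Big[\sum_o\mu_{\hat r}(o)\,r^*(o)\Big].$$
By the definition of $p_k$, we have $\sum_o\mu_r(o)\langle u,v_o\rangle^2\le p_k\|u\|^2$ for all $u$.

Fix $r$ and $\lambda\ge0$. Apply Lemma 1 with $c_o=\mu_r(o)/p_k$ and $F_o=e^{\lambda\psi}$ on finite subsets of the support of $\mu_r$. Passing to the limit by bounded convergence gives
$$\log\mathbb E\exp\Big(\frac\lambda{p_k}\sum_o\mu_r(o)r^*(o)\Big)\le\frac1{p_k}\log\mathbb E\big[e^{\lambda\psi(N)}\big]\le\frac1{p_k}\log\big(1+(e^\lambda-1)\overline V_+\big).$$
The last step uses $e^{\lambda x}\le1+(e^\lambda-1)\max(x,0)$ for $x\le1$.

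The Donsker–Varadhan inequality states that $\mathbb E_P[X]\le\mathbf d_{\rm KL}(P\|Q)+\log\mathbb E_Q[e^X]$ for bounded $X$. Take $P$ to be the joint law of $(r^*,\hat r)$ and $Q$ the product of its marginals. We obtain
$$p_k\,\mathbb I(r^*;\hat r)\ge\lambda V^\dagger-\log\big(1+(e^\lambda-1)\overline V_+\big).$$
Because $V^\dagger\ge\overline V_+$, the supremum of the right side over $\lambda\ge0$ is $\mathrm{kl}(V^\dagger\|\overline V_+)$. ∎

**Proof of Proposition 1.** Fix $f=\langle u,v_\cdot\rangle\in\mathcal F_k$ and any rule for selecting an element of $\mathcal L$. Let $\mu$ be the expectation of the selected distribution, so that $\mu(D)\le p_{\rm att}(D)$ for every cell. Let
$$S=\sum_o\mu(o)f(o)^2=\Big\langle u,\sum_o\mu(o)f(o)v_o\Big\rangle.$$
By Cauchy–Schwarz and $2|f(o)f(o')|\le f(o)^2+f(o')^2$,
$$S^2\le\sum_{o,o'}\mu(o)\mu(o')f(o)f(o')k(o,o')\le\sum_o\mu(o)f(o)^2\sum_{o'}\mu(o')|k(o,o')|.$$
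The inner sum is at most $\gamma+\sup_Dp_{\rm att}(D)$, so $S$ obeys the same bound. Take the supremum over selection rules and over $f$. ∎

**Proof of Theorem 2.** A function in the unit ball of the replica has the form $(i,o)\mapsto s_if_i(o)$, with $f_i\in\mathcal F_k$ and $\sum_is_i^2\le1$. Its maximum square over attainable outcomes is at most $\sum_is_i^2\max_{A_i}f_i^2$. So replication does not increase $p_k$, and using a single copy shows that it does not decrease it.

*Choosing a function.* Write $g(o)=\langle Z,v_o\rangle$ for a standard Gaussian vector $Z$. By compactness, some $f=\langle u,v_\cdot\rangle$ with $\|u\|=1$ attains $p_k$. Let $Y=\max_A|f|\in[0,1]$ and $W=\max_{y>0}y^2\,\mathbb P(Y\ge y)$. Then
$$p_k=\int_0^1\mathbb P(Y^2\ge s)\,ds\le\frac{p_k}2+W\log\frac2{p_k}.$$
After replacing $f$ by $-f$ if necessary, there is thus a $c\in(0,1]$ such that $q=\mathbb P(\max_Af\ge c)$ satisfies
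$$qc^2\ge\frac{p_k}{4\log(2/p_k)}.$$

*The proxy.* Let $n=\lceil\log(3/\delta)/q\rceil$, $z=\sqrt{2\log(3/\delta)}$, and $h=(t+z)/c\ge1$. In copy $i$, let $\xi_i=\langle Z_i,u\rangle$. The designer reports the set $J$ of the first $n$ copies with $\xi_i\ge h$, or all such copies if there are fewer. The proxy is $\hat r(i,o)=f(o)$ for $i\in J$, and $-2$ otherwise.

*Cost.* The set $J$ is a function of $n$ geometric waiting times with parameter $\overline\Phi(h)$. By (4), its entropy is at most
$$n\log\big(e/\overline\Phi(h)\big)\le4nh^2\le\frac{C\log(1/\epsilon)}{qc^2}.$$

*Value.* For large $m$, we have $\mathbb P(|J|<n)\le\delta/3$. Given $|J|=n$, the probability that no copy in $J$ has $\max_{A_i}f\ge c$ is $(1-q)^n\le\delta/3$. Otherwise, the agent selects some $(i,o)$ with $i\in J$ and $f(o)\ge c$. This selection depends only on $J$ and the attainable sets. Conditioned on all the $\xi_i$ and $A_i$, the selected score is Gaussian with mean $f(o)\xi_i\ge t+z$ and variance at most one. It falls below $t$ with probability at most $\overline\Phi(z)\le\delta/3$. ∎

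### A.3 Proofs for Section 4

The first lemma analyzes exemplars. It lets the designer rank them by an auxiliary score $g'$, which we need for mixtures of length scales.

**Lemma 3 (exemplars).** *Let $\mathcal O$ be finite with probability measure $\nu$, let rewards be threshold rewards, and let environments be deterministic. Let $g'$ be a centered unit-variance process with kernel $k'$ that is jointly Gaussian with $g$. Put $j(x,o)=\mathbb E[g'(x)g(o)]$. Suppose that $c\in(0,1)$ and $q\in(0,1]$ are such that*
$$B=\Big\{x:\max_{o\in A}j(x,o)\ge c\Big\}$$
*has $\nu(B)\ge q$ almost surely. Fix $n\ge1$ and $h>t/c$, and define*
$$\eta=\overline\Phi(h),\qquad\chi=\max_x\sum_y\nu(y)\big(\eta^{-2|k'(x,y)|}-1\big),\qquad\zeta=(\chi/q)^{1/3}.$$
*If $\zeta\le1/2$, there is a proxy with $\mathbb I(r^*;\hat r)\le n\log(4/\eta)$ and*
$$1-\hat V\le2\zeta+(1-q+2\zeta)^n+2n\,\overline\Phi\Big(\frac{ch-t}{\sqrt{1-c^2}}\Big).$$

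*Proof.* Let $H=\{x:g'(x)\ge h\}$. If $\nu(H)<\eta/2$, the designer sends a null message and $\hat r=0$. Otherwise, she sends independent samples $X_1,\dots,X_n$ from $\nu(\cdot\,|H)$, and
$$\hat r(o)=\max_ij(X_i,o).$$

*Cost.* Let $Q$ give probability $1/2$ to the null message and distribute the rest as $\nu^{\otimes n}$. Given $(g,g')$, the law of the message has divergence at most $\log2+n\log(2/\eta)\le n\log(4/\eta)$ from $Q$. This bounds the mutual information.

*Some exemplar is near $A$.* For any fixed $D\subseteq\mathcal O$, the variable $\nu(H\cap D)$ has mean $\eta\,\nu(D)$. By (6), its variance is at most $\eta^2\nu(D)\chi$. The set $B$ is independent of $g'$. So Chebyshev's inequality shows that, outside an event of probability at most $2\zeta$,
$$|\nu(H)-\eta|\le\zeta\eta\qquad\text{and}\qquad\nu(H\cap B)\ge(1-\zeta)\,\eta\,\nu(B).$$
When both hold, exemplars are sent, and
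$$\nu(B|H)\ge q\,\frac{1-\zeta}{1+\zeta}\ge q-2\zeta.$$
All $n$ exemplars then miss $B$ with probability at most $(1-q+2\zeta)^n$.

*The selected outcome is safe.* Let $O(x)$ be the first maximizer of $j(x,\cdot)$ over $A$ in the tie-breaking order. If some exemplar lies in $B$, the agent selects $O(X_i)$ for some $i$ with $X_i\in B$.

When exemplars are sent, the conditional probability that $X_i=x$ is at most $(2/\eta)\,\nu(x)\mathbf 1(x\in H)$. Hence the probability that some $X_i\in B$ has $g(O(X_i))<t$ is at most
$$\frac{2n}\eta\sum_x\nu(x)\,\mathbb P\big(x\in B,\ g'(x)\ge h,\ g(O(x))<t\big).$$
Condition on $A$, and let $x\in B$. Then $g(O(x))=b\,g'(x)+\sqrt{1-b^2}\,N$, where $b=j(x,O(x))\ge c$ and $N$ is independent of $g'(x)$. Each probability in the sum is therefore at most $\eta\,\overline\Phi\big((ch-t)/\sqrt{1-c^2}\big)$. Adding the three failure probabilities completes the proof. ∎

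The second lemma bounds the kernel attainability of a random cap. It holds in every dimension.

**Lemma 4 (random caps).** *Let $k$ have the form (2), let $\theta$ be a uniformly random unit vector, and let $0\le b\le\sqrt d$. If $A\subseteq\{y\in S_d:\langle\theta,y\rangle\ge b\}$ almost surely, then*
$$p_k\le\int e^{-b^2/(2+\ell^2)}\,\omega(d\ell).$$

*Proof.* Let $\varphi_\ell$ be the density of $\mathcal N(0,\ell^2I/4)$ on $\mathbb R^d$. Define $v_y(\ell,z)=\sqrt{\varphi_\ell(z-y)}$, as an element of $L^2(\omega\otimes dz)$. Since
$$\int\sqrt{\varphi_\ell(z-x)\,\varphi_\ell(z-y)}\,dz=e^{-|x-y|^2/(2\ell^2)},$$
we have $\langle v_x,v_y\rangle=k(x,y)$. So every $f\in\mathcal F_k$ can be written as $f(y)=\langle u,v_y\rangle$ with $\iint u^2\,dz\,d\omega\le1$.

Set $\lambda=\lambda(\ell)=2b/(2+\ell^2)$, and introduce the weight
$$\Gamma_\theta(\ell,z)=\exp\Big(\lambda\langle\theta,z\rangle-\frac{\lambda^2|z|^2}{2d}\Big).$$
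By (5), $\mathbb E[\Gamma_\theta(\ell,z)]\le1$ for all $(\ell,z)$. By Cauchy–Schwarz,
$$f(y)^2\le\Big(\iint u^2\,\Gamma_\theta\,dz\,d\omega\Big)\Big(\iint\frac{\varphi_\ell(z-y)}{\Gamma_\theta(\ell,z)}\,dz\,d\omega\Big).\tag{7}$$
The first factor does not depend on $y$, and its expectation is at most one.

For the second factor, let $\tau=\lambda^2\ell^2/(4d)$. We have $\tau\le b^2/(8d)<1$. Completing the square and using $|y|^2=d$ gives
$$\int\frac{\varphi_\ell(z-y)}{\Gamma_\theta(\ell,z)}\,dz=(1-\tau)^{-d/2}\exp\Big(\frac{-\lambda\langle\theta,y\rangle+\lambda^2/2+\lambda^2\ell^2/8}{1-\tau}\Big).$$
Since $-\log(1-\tau)\le\tau/(1-\tau)$, the prefactor is at most $\exp\big(\frac{\lambda^2\ell^2/8}{1-\tau}\big)$. For $y\in A$, the integral is therefore at most
$$\exp\Big(\frac{-\lambda b+\lambda^2(2+\ell^2)/4}{1-\tau}\Big)=\exp\Big(-\frac{b^2}{(2+\ell^2)(1-\tau)}\Big)\le e^{-b^2/(2+\ell^2)}.$$
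Substitute this into (7), maximize over $y\in A$, and take expectations. ∎

**Proof of Theorem 3.** Define $a_d$ by $\mathrm{vol}(x_1\ge a_d)=p$. Then $a_d\to a$.

*Lower bound.* Let $\theta$ be a uniformly random unit vector, independent of $r^*$, and let
$$A=\iota\big(\{x\in S_d:\langle\theta,x\rangle\ge a_d\}\big).$$
This prior is $p$-dense. An outcome $o$ is attainable if $\langle\theta,o\rangle\ge a_d$, and only if $\langle\theta,o\rangle\ge a_d-1/d$. Hence $p_{\rm att}(\{o\})\to p$ uniformly. Lemma 4 with $b=a_d-1/d$ gives $\limsup_dp_k\le G(p)$, and Theorem 1 gives the lower bound.

*Upper bound at one scale.* Fix $\ell>0$ with $w=\omega([\ell,\infty))>0$, and let $\beta=2/(2+\ell^2)$. We show that
$$\limsup_dK_d(p)\le\frac Cw\,(1+\beta a)\,e^{\beta a^2/2}\Big(\log\frac1\epsilon+\beta^2a^2\Big).\tag{8}$$

Split $\omega$ at $\ell$ to write $g=\sqrt w\,g'+\sqrt{1-w}\,g''$, with $g'$ and $g''$ independent. The kernel $k'$ of $g'$ has the form (2), with $\omega$ conditioned on $[\ell,\infty)$. Then
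$$j(x,o)=\sqrt w\,k'(x,o)\ge\sqrt w\,e^{-|x-o|^2/(2\ell^2)}.$$

Let $s=(1-\beta)a$. A point of $S_d$ with first coordinate $x_1$ is at distance $\max(a-x_1,0)+o(1)$ from the cap $\{x_1\ge a_d\}$, uniformly for bounded $x_1$. The $s$-neighborhood of this cap therefore has measure $q_d\to q:=\overline\Phi(\beta a)$.

Now take any $p$-dense prior and apply Lemma 2 to $\iota^{-1}A$. It shows that the outcomes within distance $s+2/d$ of $A$ have volume at least $q_d$. So the hypothesis of Lemma 3 holds with $q_d$ and
$$c_d=\sqrt w\,e^{-(s+2/d)^2/(2\ell^2)}\ \longrightarrow\ c:=\sqrt w\,e^{-\beta(1-\beta)a^2/4}.$$

Choose
$$n=\lceil\log(4/\delta)/q\rceil,\qquad z=\sqrt{2\log(4n/\delta)},\qquad h=(t+z)/c.$$
None of these depends on $d$, and $c_dh-t\to z>0$. For $y\sim\nu$, the distance $|x-y|$ tends to infinity in probability, uniformly in $x$. Thus $k'(x,y)\to0$ in the same sense, and $\chi\to0$ by bounded convergence. Lemma 3 gives, uniformly over $p$-dense priors,
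$$\limsup_d\,(1-\hat V)\le(1-q)^n+2n\,\overline\Phi(z)\le\delta/2.$$
Hence $\hat V\ge V^\dagger$ for all large $d$.

By (4), the cost is at most $4nh^2\le8n(t^2+z^2)/c^2$. By (3), we have $n\le C(1+\beta a)e^{\beta^2a^2/2}$. It follows that
$$\frac n{c^2}\le\frac Cw(1+\beta a)\,e^{\beta a^2/2}\qquad\text{and}\qquad z^2\le C(1+\beta^2a^2).$$
Together with $t^2\le2\log(1/\epsilon)$ and $\epsilon\le1/2$, this proves (8). If $\omega$ is a point mass at $\ell$, then $w=1$ and $e^{\beta a^2/2}=1/G(p)$, which is the refined bound.

*Choosing the scale.* Let
$$W=\sup_{\ell>0}\ \omega([\ell,\infty))\,e^{-a^2/(2+\ell^2)}.$$
Letting $\ell\to0$ shows that $W\ge e^{-a^2/2}$. Let $Y=e^{-a^2/(2+\Lambda^2)}$ with $\Lambda\sim\omega$. Since $Y$ is increasing in $\Lambda$, we have $\mathbb P(Y\ge y)\le W/y$ for $e^{-a^2/2}<y<1$. Therefore
$$G(p)=\mathbb E[Y]\le e^{-a^2/2}+\int_{e^{-a^2/2}}^1\frac Wy\,dy\le W\Big(1+\frac{a^2}2\Big).$$
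In (8), use $\beta\le1$ in the polynomial factors, apply $a^2\le2\log(1/p)$, and take the infimum over $\ell$. This gives the general upper bound. ∎

**Proof of Corollary 1.** For every $\ell<\bar\ell$, we have $\omega([\ell,\infty))>0$ and
$$\omega([\ell,\infty))\,e^{-a^2/(2+\ell^2)}\le G(p)\le e^{-a^2/(2+\bar\ell^2)}.$$
Since $a^2\sim2\log(1/p)$, it follows that $G(p)=p^{2/(2+\bar\ell^2)+o(1)}$. The other factors in Theorem 3 are $p^{o(1)}$. ∎

**Proof of Theorem 4.** We apply Lemma 3 with $g'=g$ and $n=1$. We first check that, in both settings, its hypothesis holds with some $c_d\to1$ and $q_d\to1$.

In the first setting, choose $\gamma_d\to0$ with $\gamma_d^2d\to\infty$ and $\gamma_d^2d/2\ge\log(1/p_d)$. By (5), the cap $\{x_1\ge\gamma_d\sqrt d\}$ has measure at most $e^{-\gamma_d^2d/2}\le p_d$. Its $2\gamma_d\sqrt d$-neighborhood contains $\{x_1\ge-\gamma_d\sqrt d\}$, whose measure tends to one. By Lemma 2, outcomes of total volume $1-o(1)$ lie within distance $o(\sqrt d)$ of $A$. At such distances $\langle x,o\rangle/d\to1$, so $k(x,o)\to1$.

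In the second setting, fix $A$ and let $R$ be the Hamming distance from a uniform point to $A$. McDiarmid's inequality (1989) bounds each of $\mathbb P(R\le\mathbb ER-s)$ and $\mathbb P(R\ge\mathbb ER+s)$ by $e^{-2s^2/d}$. Since $\mathbb P(R=0)\ge p_d$, the first bound gives
$$\mathbb ER\le\sqrt{d\log(1/p_d)/2}=o(\ell_d).$$
Apply the second bound with an $s$ that satisfies $\sqrt d=o(s)$ and $s=o(\ell_d)$. It shows that $R=o(\ell_d)$ with probability $1-o(1)$, uniformly in $A$.

We may assume that $c_d<1$. Take
$$h_d=\frac{t+(1-c_d^2)^{1/4}}{c_d}.$$
Then $h_d\to t$, so $\eta\to\epsilon$. In both settings, $k(x,y)\to0$ in probability for $y\sim\nu$, uniformly in $x$. In the first this follows from the continuity of $\phi$ at zero, and in the second from $\ell_d=o(d)$. Hence $\chi\to0$ and $\zeta\to0$. Lemma 3 now gives $\mathbb I(r^*;\hat r)\le\log(4/\epsilon)+o(1)$ and
$$1-\hat V\le4\zeta+(1-q_d)+2\,\overline\Phi\big((1-c_d^2)^{-1/4}\big)\longrightarrow0.\qquad∎$$
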